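# Robust Nash Equilibrium Seeking from Sampled Data under Unknown Nonlinear Coupling: An Exact Solvability Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when second-order players, physically coupled through an unknown nonlinear map, can seek the Nash equilibrium (NE) of a strongly monotone game if they sense and communicate only at sampling instants. The sampling gaps repeat a fixed pattern, inputs may vary freely between samples, and a bound on the initial data is known. The coupling ranges over an arbitrary uniformly Lipschitz class that is invariant under translation and rescaling. We prove that the problem is solvable if and only if no linear map in the *closure* of the class has an oscillation frequency that sampling aliases to zero. If this condition holds, a distributed algorithm has ultimate error $O(\delta)$, where $\delta\ge0$ is a known bound on the disturbance derivative and the measurement errors. It works over directed semi-Markov topologies that are jointly strongly connected at the sampling instants, with no moment condition on sojourn times. If the condition fails, every deterministic algorithm, even a centralized one, has infinite worst-case ultimate error for every $\delta>0$. For all $g$-Lipschitz couplings and sampling period $h$, the criterion is $h\sqrt g<2\pi$.

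## I. Introduction

In distributed NE seeking, players minimize interdependent costs while exchanging information only with neighbors. The consensus-based approach of Ye and Hu [2] has been followed by algorithms for Markov switching networks [3], for linearly parameterized nonlinear players on jointly strongly connected networks [4], and for players with unknown linear dynamics [5].

Physical players may also act on one another through forces that nobody has modeled. Chen, Qin and Dang [1] studied second-order players subject to disturbances with bounded derivative and to an unknown coupling $\varrho(\mathbf x)$ with a known gradient bound. Their first algorithm compensates both terms using continuous sensing and communication. Their second communicates at sampling instants over semi-Markov topologies. However, it omits $\varrho$, because the average-tracking protocol that sets the compensator gain fails under sampling. It also still measures each player's own state continuously. This leaves a basic question: can an unknown nonlinear coupling be overcome without continuous monitoring, and how slow may the sampling be?

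For a known linear plant, sampling can hide oscillatory modes [6], and nonuniform sampling can prevent this [7]. Less is known for nonparametric uncertainty. Xue and Guo [8], [9] considered a scalar first-order plant with growth constant $L$ under a zero-order hold. They proved stabilizability for $Lh<\log4$ and impossibility for $Lh>7.53$, and the gap was narrowed in [10]. We allow a generalized hold [11] and obtain an exact answer for any number of coupled players, each of which senses only itself.

The contributions are as follows.

- **An exact criterion.** For every uniformly Lipschitz class invariant under translation and rescaling, and given a bound on the initial data, solvability is decided by the linear maps in the closure of the class (Theorem 4.4). Checking the affine members or all pointwise Jacobians is not sufficient, and checking their convex hull is not necessary (Section V).
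- **Compensation without communication.** Under the criterion, the players estimate the unknown force from their own samples. They smooth the coupling by dithering, measure the bias that this causes, and let the plant invert its own sampled response. Compensation therefore continues during network outages.
- **The model of [1].** For its coupling class with gradient bound $g$, the limit on the sampling period is exactly $2\pi/\sqrt g$. Below this limit, a known bound on the disturbance can replace the bound on the initial data (Corollary 4.2).
- **Arbitrary sojourn laws.** Under the criterion and joint connectivity at the sampling instants, with constant disturbances and exact samples, convergence is almost sure and in mean square, even for sojourn times of infinite mean. Polynomial and heavy Weibull tails give rates with the same tail exponent (Theorem 4.2).

Several tools are borrowed: smoothing by dither [12], periodic probing [13], finite covers of an uncertainty set [14], and network synchronizers [15]. The results concern the information carried by the samples. The construction needs fast, unsaturated actuators, and it does not settle the zero-order-hold problem of [8].

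Section II gives preliminaries and states the problem. Section III constructs the compensator. Section IV presents the NE seeking algorithm and the criterion. Section V contains examples, and Section VI concludes.

## II. Preliminaries

### A. Notations

There are $N\ge2$ players with actions in $\mathbb R^n$, and $D=Nn$. The Euclidean and induced norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. The coordinate vectors of $\mathbb R^D$ are $e_1,\dots,e_D$, and $e_0=0$. A cube is closed and axis-parallel, with positive side length. The mean of $G$ over a box $Q$ is $\langle G\rangle_Q$. Maps are given the topology of locally uniform convergence. We write
$$\mathcal S=\{\operatorname{diag}(\sigma_1I_n,\dots,\sigma_NI_n):\tfrac12\le\sigma_i\le1\}.$$

### B. Sampling and Switching Topologies

The players share a clock. The sampling instants $0=t_0<t_1<\cdots$ have gaps that repeat a pattern $h_1,\dots,h_m$. One repetition is a *frame*, of length $H=\sum_jh_j$. The *span* $h$ is the largest positive number of which all $h_j$ are integer multiples, and $h=0$ if there is none. For periodic sampling, $h$ is the period.

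**Definition 2.1.** A real matrix is *aliased* if it has an eigenvalue $-\lambda^2$ with $\lambda>0$ and $\lambda h_j\in2\pi\mathbb Z$ for all $j$. Equivalently, $h>0$ and it has an eigenvalue $-(2\pi k/h)^2$ for some integer $k\ge1$.

At a sampling instant $t$, messages travel one hop along a directed graph $\mathscr G(r(t))$.

**Assumption 2.1.** The process $r$ is semi-Markov, with finitely many modes, an irreducible embedded chain, and positive, finite sojourn times. The union of the graphs of those modes whose sojourn time exceeds $\max_jh_j$ with positive probability is strongly connected.

Every individual graph may be disconnected.

### C. Averaging

**Lemma 2.1.** Let $G(t,\xi)$ be continuous and $g$-Lipschitz in $\xi$. Suppose that $\ddot\xi=G(t,\xi)$ and $\ddot y=G(t,y)+\zeta(t)$ on $[0,h_j]$, and put $z=\operatorname{col}(\xi-y,\dot\xi-\dot y)$. Then, with $C$ depending only on $g$ and $H$,
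$$\sup_t\|z(t)\|\le C\Big(\|z(0)\|+\sup_t\Big\|\int_0^t\zeta\Big\|\Big).$$

*Proof.* Write the equation for $z$ in integral form and apply Gronwall's inequality. ∎

**Lemma 2.2.** Given a cube $Q$, a compact interval $I$ and $\eta>0$, there is a smooth *dither* $d$, with values in $\operatorname{conv}(Q\cup\{0\})$ and support in the interior of $I$, such that
$$\Big\|\int_{I'}\big(G(d(t))-\langle G\rangle_Q\big)\,dt\Big\|\le\eta$$
for every subinterval $I'\subseteq I$ and every 1-Lipschitz map $G$.

*Proof.* Let $\rho$ be the diameter of $\operatorname{conv}(Q\cup\{0\})$, and cut $Q$ into $k^D$ equal cubes. Take a smooth loop that vanishes near its endpoints and dwells at each center for a fraction $(1-1/k)k^{-D}$ of its duration. The average of $G$ along the loop is within $2\rho/k$ of $\langle G\rangle_Q$. Repeat the loop $k$ times on $I$. A subinterval contains at most two incomplete loops, so the integral has norm at most $4\rho|I|/k$. ∎

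**Lemma 2.3.** Let $\varphi:\mathbb R^D\to\mathbb R^D$ be $g$-Lipschitz, $Q$ a cube and $S\in\mathcal S$. Put $\bar\varphi(y)=\langle\varphi\rangle_{y+SQ}$ and $J=\langle\nabla\varphi\rangle_{SQ}$. Then $\|J\|\le g$ and
$$\|\bar\varphi(y)-\bar\varphi(0)-Jy\|\le C\|y\|^2,$$
where $C$ depends only on $g$ and $Q$. Moreover, $J$ is continuous in $(\varphi,S)$.

*Proof.* By Rademacher's theorem, $\nabla\varphi$ exists almost everywhere and has norm at most $g$. Also, $\nabla\bar\varphi(y)=\langle\nabla\varphi\rangle_{y+SQ}$. The symmetric difference of $SQ$ and $y+SQ$ has relative volume $O(\|y\|)$, so $\|\nabla\bar\varphi(y)-J\|\le C\|y\|$. Integration gives the estimate. Each column of $J$ is the difference of the means of $\varphi$ over two opposite faces of $SQ$, divided by their distance. This gives continuity. ∎

### D. Matrix Inversion by Input Shaping

For a continuous function $s:[0,h_j]\to\mathbb R$, define the entire function
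$$q_{j,s}(z)=\sum_{k\ge0}z^k\int_0^{h_j}\frac{(h_j-t)^{2k+1}}{(2k+1)!}s(t)\,dt .$$
The solution of $\ddot\xi=J\xi+s(t)w$ with zero initial state satisfies $\xi(h_j)=q_{j,s}(J)w$. For $s\equiv1$, this function is
$$p_j(z)=\frac{\cosh(h_j\sqrt z)-1}{z},$$
whose zeros are $-(2\pi k/h_j)^2$, $k\ge1$. For a tuple of *shapes* $s=(s_1,\dots,s_m)$, put
$$A_s(J)=\sum_{j=1}^m q_{j,s_j}(J)\,p_j(J).$$

**Lemma 2.4.** Let $g,\kappa>0$.

(a) If $\|J\|\le g$ and $J$ is not aliased, then $\|A_s(J)-I\|_F<\kappa$ for some $s$.

(b) If $h\sqrt g<2\pi$, one $s$ achieves this for all $\|J\|\le g$.

*Proof.* Let $\mathcal A$ be the Banach algebra of real power series $\sum c_kz^k$ with finite norm $\sum|c_k|g^k$. Evaluation at $J$ is a bounded map on $\mathcal A$, uniformly over $\|J\|\le g$.

For each $j$, the subspace $\{q_{j,s}\}$ is dense in $\mathcal A$. Indeed, a bounded functional is a sequence with $|\alpha_k|\le Cg^k$. If it annihilates the subspace, the entire function $\sum_k\alpha_kt^{2k+1}/(2k+1)!$ vanishes on $[0,h_j]$, so all $\alpha_k$ vanish. Density follows from the Hahn–Banach theorem. It therefore suffices to find $\beta_j\in\mathcal A$ with $\sum_j\beta_j(J)p_j(J)=I$, independent of $J$ in case (b).

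(a) Let $P_j$ be the real polynomial remainder of $p_j$ modulo the characteristic polynomial of $J$. Since $J$ is not aliased, no eigenvalue is a common root of the $P_j$. Bézout's identity and the Cayley–Hamilton theorem give polynomials $\beta_j$.

(b) Factor $p_j=P_jU_j$, where the real polynomial $P_j$ collects the zeros in $|z|\le g$. Then $1/U_j$ is analytic on a larger disc and belongs to $\mathcal A$. The $P_j$ have no common root, so $\sum_jB_jP_j=1$ for real polynomials $B_j$. Take $\beta_j=B_j/U_j$. ∎

### E. Problem Description

As in [1], player $i$ has a private cost $f_i(x_i,x_{-i})$ and dynamics
$$\dot x_i=v_i,\qquad \dot v_i=u_i+\omega_i(t)+\varrho_i(\mathbf x).\tag{1}$$
It measures only $(x_i,v_i)$, and only at sampling instants. At each such instant it chooses its input for the following gap, as a continuous function of time. Symbols without a player index denote stacked vectors.

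**Assumption 2.2.** Each $f_i$ is continuously differentiable and convex in $x_i$. The pseudo-gradient $F=\operatorname{col}(\nabla_if_i)$ is $\mu$-strongly monotone and $\ell$-Lipschitz, with $\mu,\ell$ known.

The unique NE $x^*$ is then the zero of $F$.

**Assumption 2.3.** The unknown coupling $\varrho$ belongs to a known nonempty class $\mathcal R$ of $g$-Lipschitz maps, where $g>0$. The class is *scale-free*: together with $\varrho$, it contains $x\mapsto c+\sigma^{-1}\varrho(a+\sigma x)$ for all $a,c\in\mathbb R^D$ and $\sigma>0$.

For a bounded matrix set $\mathcal J$, the class $\mathcal R(\mathcal J)$ of Lipschitz maps with $\nabla\varrho\in\mathcal J$ almost everywhere is scale-free. So is the class of [1], consisting of the bounded $C^1$ maps with $\|\nabla\varrho\|\le g$.

**Assumption 2.4.** Numbers $R>0$ and $\delta\ge0$ are known such that:

- the vectors $\operatorname{col}(\mathbf x(0),v(0))$, $x^*$ and $\omega(0)+\varrho(0)$ have norm at most $R$;
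- $\omega$ is $\delta$-Lipschitz;
- each stacked measurement error has norm at most $\delta$.

**Definition 2.2.** The *limit set* $\mathcal T(\mathcal R)$ consists of the matrices $J$ for which $x\mapsto Jx$ is a locally uniform limit of members of $\mathcal R$.

**Definition 2.3.** Put $\mathcal E(t)=\|\operatorname{col}(\mathbf x(t)-x^*,v(t))\|$. The problem is *solvable* if, for all $R,\delta>0$, there is a deterministic distributed algorithm such that, along almost every switching path, $\limsup_{t\to\infty}\mathcal E(t)$ is bounded uniformly over all instances allowed by Assumptions 2.2–2.4.

## III. Sampled-Data Compensation without Communication

Suppose that player $i$ holds an *anchor* $a_i$, a feedforward input $c_i$ and an amplitude $\sigma_i\ge0$. Put $S=\operatorname{diag}(\sigma_iI_n)$. To rest at $a$, the players must cancel the residual force $b=c+\omega+\varrho(a)$. This section estimates $b$ from local samples.

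A *probe* is specified by a cube $Q$, shapes $s$ and a small number $\varepsilon>0$. It lasts five frames and uses the following fixed waveforms.

- The cutoff $\chi:[0,\infty)\to[0,1]$ is smooth, equals 1 near 0, and vanishes on $[1,\infty)$.
- The bump $\psi$ is smooth, takes values in $[0,1]$, and is supported in the interior of $I_0=[h_1-\varepsilon^2,h_1]$. It satisfies $\int_{I_0}(1-\psi)\le\varepsilon^4$.
- The dithers $d_0$ on $I_0$ and $d_j$ on $[0,h_j]$ come from Lemma 2.2 with $\eta=\varepsilon^4$.

In each gap, let $t$ be the time since its start, and let $(\hat y,\hat v)$ be the measured value of $(\mathbf x-a,v)$ at that start. The input is
$$u=c+\ddot P+\ddot E+\gamma,\qquad P(t)=\chi(t/\varepsilon^5)(\hat y+t\hat v).\tag{2}$$
The term $\ddot P$ approximately resets the state. The excursion $E$ and the force $\gamma$ are given in Table I, and vanish in gaps not listed. The pair $(Y_{kj},V_{kj})$ is the measured value of $(\mathbf x-a,v)$ at the end of gap $j$ of frame $k$.

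**Table I. The five frames of a probe**

| Frame | Gap | $E(t)$ | $\gamma(t)$ |
|---|---|---|---|
| 1 | every $j$ | $0$ | $0$ |
| 2 | $j=1$ | $-\psi Y_{11}$ | $0$ |
| 3 | $j=1$ | $-\psi Y_{11}+Sd_0$ | $0$ |
| 4 | every $j$ | $Sd_j$ | $-\Delta$ |
| 5 | every $j$ | $Sd_j$ | $-\Delta+s_jY_{4j}$ |

The quantity $\Delta$ and the output $B$ of the probe are
$$\Delta=\frac{V_{31}-V_{21}}{\varepsilon^2},\qquad B=\sum_j(Y_{5j}-Y_{4j}).$$
Frames 1–3 measure the bias that the dither causes. Frame 4 records the response of the smoothed plant to $b$, and frame 5 feeds this response back through the plant. Block $i$ of every formula involves only the data of player $i$.

**Lemma 3.1.** Fix $Q$ and $s$. There is $C$ such that the following holds for all small $\varepsilon$, all $\sigma>0$ and all $g$-Lipschitz $\varrho$. Suppose that:

- $S/\sigma\in\mathcal S$, and $b$ is a vector with $\|b\|\le2\varepsilon\sigma$;
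- the probe starts with $\|\operatorname{col}(\mathbf x-a,v)\|\le\sigma/\varepsilon$;
- throughout the probe, $\|c+\omega(t)+\varrho(a)-b\|$ and the measurement errors are at most $\varepsilon^4\sigma$.

Then
$$\|B-A_s(J)b\|\le C\varepsilon^2\sigma,\qquad J=\langle\nabla\varrho\rangle_{a+SQ}.\tag{3}$$
Moreover, $\|\operatorname{col}(\mathbf x-a,v)\|$ is at most $C\sigma$ at the end of each gap, and at most $C_\varepsilon\sigma$ at all times, where $C_\varepsilon$ also depends on $\varepsilon$. For these two state bounds, $0\le\sigma_i\le\sigma$ can replace $S/\sigma\in\mathcal S$.

*Proof.* See Appendix A. ∎

An averaged Jacobian can be aliased even if no matrix in $\mathcal T(\mathcal R)$ is. We therefore use a finite library of probes. Set $\kappa=1/(32\sqrt N)$.

**Lemma 3.2.** Under Assumption 2.3, suppose that $\mathcal T(\mathcal R)$ contains no aliased matrix. Then there are pairs $(Q^l,s^l)$, $l=1,\dots,M$, such that for all $\varrho\in\mathcal R$, $a\in\mathbb R^D$, $\sigma>0$ and $S\in\sigma\mathcal S$, some $l$ satisfies
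$$\big\|A_{s^l}\big(\langle\nabla\varrho\rangle_{a+SQ^l}\big)-I\big\|_F<\kappa.\tag{4}$$
If $h\sqrt g<2\pi$, one may take $M=1$.

*Proof.* Let $\mathcal R_0$ be the closure of $\{\varrho\in\mathcal R:\varrho(0)=0\}$. It is compact by the Arzelà–Ascoli theorem, and it is invariant under
$$\varphi\mapsto\sigma^{-1}\big(\varphi(a+\sigma\,\cdot)-\varphi(a)\big).$$
It thus suffices to treat $a=0$, $\sigma=1$ and $(\varphi,S)\in\mathcal R_0\times\mathcal S$.

Fix such a pair. Almost every $y$ is both a differentiability point of $\varphi$ and a Lebesgue point of $\nabla\varphi$. At such a point, the rescaled maps converge locally uniformly to $x\mapsto\nabla\varphi(y)x$ as the scale tends to zero. Hence $\nabla\varphi(y)\in\mathcal T(\mathcal R)$, and Lemma 2.4(a) supplies shapes $s$ for this matrix.

For a small cube $Q$ centered at $S^{-1}y$, we then have $\|A_s(\langle\nabla\varphi\rangle_{SQ})-I\|_F<\kappa$. By Lemma 2.3, the same $Q$ and $s$ work on a neighborhood of $(\varphi,S)$. A finite subcover of $\mathcal R_0\times\mathcal S$ gives the library. The last assertion follows from Lemma 2.4(b). ∎

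The players do not know which $l$ satisfies (4). They need not agree on one, because each can test its own rows of the matrix.

**Algorithm 1: One compensation cycle**

1. For $l=1,\dots,M$ and $\nu=0,\dots,D$, run the probe $(Q^l,s^l)$ with feedforward $c+\varepsilon Se_\nu$. Call its output $B_{l\nu}$.
2. Let $G_l$ have columns $B_{l\nu}-B_{l0}-\varepsilon Se_\nu$, $\nu=1,\dots,D$. Player $i$ selects an index $l_i$ that minimizes the Frobenius norm of its own $n$ rows of $G_l$.
3. Player $i$ takes $\hat b_i$ to be its block of $B_{l_i0}$.

If $M=1$, only the probe with $\nu=0$ is run. The cycle length $T_c$ is therefore $5H$ if $M=1$, and $5M(D+1)H$ otherwise.

**Theorem 3.1.** Under the hypotheses of Lemma 3.2, there is $\varepsilon\in(0,\frac12]$ with the following property. Let $b=c+\omega+\varrho(a)$ at the start of a cycle. Suppose that $S/\sigma\in\mathcal S$, that $(1+T_c)\delta\le\varepsilon^4\sigma$, and that initially
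$$\|b\|\le\varepsilon\sigma,\qquad\|\operatorname{col}(\mathbf x-a,v)\|\le\sigma/\varepsilon.\tag{5}$$
Then $\|\hat b-b\|\le\varepsilon\sigma/8$. Furthermore, $\|\operatorname{col}(\mathbf x-a,v)\|$ is at most $C_\varepsilon\sigma$ during the cycle and at most $\sigma/(4\varepsilon)$ at its end.

*Proof.* Normalize $\sigma=1$. Take the largest constant $C$ of Lemma 3.1 over the library, and require $C\le1/(4\varepsilon)$. That lemma then applies successively to all probes, with the vectors $b+\varepsilon Se_\nu$, and gives the state bounds.

Let $A_l=A_{s^l}(\langle\nabla\varrho\rangle_{a+SQ^l})$. By (3),
$$B_{l0}=A_lb+O(\varepsilon^2),\qquad G_l=\varepsilon(A_l-I)S+O(\varepsilon^2).$$
By (4), the minimum found by player $i$ is at most $\varepsilon\kappa+O(\varepsilon^2)$. Since $\|S^{-1}\|\le2$, its rows of $A_{l_i}-I$ have norm at most $2\kappa+O(\varepsilon)$. When $M=1$, this follows directly from (4). Hence $\|\hat b_i-b_i\|\le2\kappa\varepsilon+O(\varepsilon^2)$, and
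$$\|\hat b-b\|\le\varepsilon/16+O(\varepsilon^2)\le\varepsilon/8$$
for small $\varepsilon$. ∎

**Remark 3.1.** If $h\sqrt g<2\pi$, a cycle takes five frames regardless of $N$. The cost falls on the actuators: the dither of Lemma 2.2 has exponentially many dwell points in $D$. No moderate bound on $C_\varepsilon$, or on $M$ for a general class, is claimed.

## IV. Distributed NE Seeking with Semi-Markov Switching

Fix $\varepsilon$ as in Theorem 3.1. Define
$$\theta=\max\Big\{\tfrac12,\sqrt{1-\mu^2/\ell^2}\Big\},\qquad \Lambda=\max\Big\{\frac{1+T_c}{\varepsilon^4},\frac{16(1+g)}{\varepsilon}\Big\},$$
$$a^0=0,\qquad a^{k+1}=a^k-\frac{\mu}{\ell^2}F(a^k),\qquad \sigma^{(k)}=\Lambda(R\theta^k+\delta).\tag{6}$$
The gradient step is a $\theta$-contraction, so $\|a^k-x^*\|\le R\theta^k$.

**Algorithm 2: NE seeking from sampled data (player $i$)**

1. Start in stage 0 with $c_i=0$. On entering stage $k$, create the record $(i,k,\nabla_if_i(a^k))$ and discard records of stages below $k-1$.
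2. Run Algorithm 1 in every cycle. In stage $k$, use $a_i=a_i^k$ and $\sigma_i=\sigma^{(k)}$.
3. At the end of each cycle, set $c_i\leftarrow c_i-\hat b_i$. If all $N$ records of the current stage $k$ are held, compute $a^{k+1}$ and enter stage $k+1$.
4. At each sampling instant, after any stage change, transmit the stored records. Store the received records, except those more than one stage behind.

Put $T_0=0$. Let $T_{k+1}$ be the first cycle boundary $T>T_k$ such that transmissions in $[T_k,T)$ can relay information from every player to every other. The number of completed *rounds* is $K(t)=\max\{k:T_k\le t\}$.

**Theorem 4.1.** Suppose that Assumptions 2.2–2.4 hold and that $\mathcal T(\mathcal R)$ contains no aliased matrix. For every switching signal, Algorithm 2 satisfies
$$\mathcal E(t)\le C\big(R\theta^{K(t)}+\delta\big),\qquad t\ge0,\tag{7}$$
where $C$ depends only on $\mathcal R$, $N$, $n$ and the sampling pattern.

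*Proof.* We first examine the stages. Entering stage $k+2$ requires all records of stage $k+1$, created at earlier boundaries. Thus, if the minimum stage in a cycle is $k$, all stages in that cycle and the next belong to $\{k,k+1\}$. While the minimum is $k$, no record of stage $k$ is discarded, and one round delivers all of them. By induction, the minimum stage at time $t$ is at least $K(t)$.

Consider a cycle with minimum stage $k$, and put $\sigma=\sigma^{(k)}$. Since $\theta\ge\frac12$, we have $S/\sigma\in\mathcal S$. The choice of $\Lambda$ gives
$$(1+T_c)\delta\le\varepsilon^4\sigma\le\varepsilon\sigma/8,\qquad 2(1+g)R\theta^k\le\varepsilon\sigma/8.\tag{8}$$

We claim that (5) holds at the start of every cycle. For the first cycle, this follows from Assumption 2.4 and (8). Suppose that it holds for the present cycle, and use primes for the next. Then $\sigma'\ge\sigma/2$ and
$$\|a'-a\|\le\|a^{k+1}-a^k\|\le2R\theta^k.$$
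Theorem 3.1 and (8) give
$$\|b'\|\le\|b-\hat b\|+T_c\delta+g\|a'-a\|\le\tfrac38\varepsilon\sigma\le\varepsilon\sigma',$$
$$\|\operatorname{col}(\mathbf x-a',v)\|\le\frac{\sigma}{4\varepsilon}+\frac{\varepsilon\sigma}{8}\le\frac{\sigma'}{\varepsilon}.$$
This proves the claim.

Finally, $\|a-x^*\|\le2R\theta^k$. Throughout the cycle we therefore have $\mathcal E(t)\le C_\varepsilon\sigma^{(k)}+2R\theta^k$, and $k\ge K(t)$ gives (7). ∎

Let $\bar F(t)$ be the largest probability, over all modes, that a sojourn exceeds $t$.

**Theorem 4.2.** Under the hypotheses of Theorem 4.1 and Assumption 2.1, $K(t)\to\infty$ almost surely. Consequently,
$$\limsup_{t\to\infty}\mathcal E(t)\le C\delta\ \text{ a.s.},\qquad\limsup_{t\to\infty}\mathbb E\,\mathcal E(t)^2\le C^2\delta^2 .$$
For $\delta=0$, the following rates hold.

(a) If $\bar F(t)=O(t^{-\alpha})$ with $\alpha>0$, then $\mathbb E\,\mathcal E(t)^2=O(t^{-\alpha})$.

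(b) If $\bar F(t)=O(e^{-ct^\alpha})$ with $c>0$ and $0<\alpha\le1$, then $\mathbb E\,\mathcal E(t)^2=O(e^{-c't^\alpha})$ for some $c'>0$.

*Proof.* See Appendix B. ∎

**Remark 4.1.** The exponent $\alpha$ cannot be improved in general. Take $\varrho=0$, $\omega=0$ and an initial graph with no path from player $j$ to player $i$. For a unit vector $w$, consider the two games
$$f_i=\tfrac12\|x_i\|^2-\tfrac12x_i^{\rm T}x_j,\qquad f_j=\tfrac12\|x_j\mp w\|^2,\qquad f_k=\tfrac12\|x_k\|^2\quad(k\ne i,j).$$
They have $x_i^*=\pm w/2$, and player $i$ cannot distinguish them during the first sojourn $\tau_1$. For any distributed algorithm, the two mean-square errors therefore sum to at least $\frac12\Pr(\tau_1>t)$.

We now prove the converse.

**Theorem 4.3.** Under Assumption 2.3, suppose that $J\in\mathcal T(\mathcal R)$ is aliased, with $\lambda$ as in Definition 2.1. Fix a game with $x^*=0$, the zero initial state and a switching signal. For all $\delta,A>0$, there is $\varrho\in\mathcal R$ with $\varrho(0)=0$ such that every deterministic algorithm has
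$$\limsup_{t\to\infty}\|\mathbf x(t)-x^*\|\ge A$$
for some measurement errors of norm at most $\delta$ and some disturbance with $\omega(0)=0$, $\|\dot\omega\|\le\delta$ and $\|\omega\|\le2\lambda^2A$. This holds even if the algorithm is centralized and knows both $\varrho$ and the game.

*Proof.* Consider the auxiliary system
$$\ddot\zeta=\beta+\pi(t),\qquad\dot\beta=-\zeta-3\dot\zeta-3\beta,\qquad\omega_2=\beta-J\zeta.\tag{9}$$
Its characteristic polynomial in each coordinate is $(z+1)^3$. From the zero state, $\|\pi\|\le2\eta$ therefore implies that $\operatorname{col}(\zeta,\dot\zeta)$, $\omega_2$ and $\dot\omega_2$ have norm at most $C_J\eta$. Choose $\eta>0$ with
$$C_J\eta<\min\{\delta/2,\ A,\ \lambda^2A/4\}.$$
Then choose $\varrho\in\mathcal R$ with $\varrho(0)=0$ and $\|\varrho(x)-Jx\|\le\eta$ for $\|x\|\le5A$.

Run the algorithm with $\omega=0$ and exact measurements, obtaining $\mathbf x$ and $u$. If $\limsup\|\mathbf x\|\ge A$, we are done. Otherwise, $\|\mathbf x(t)\|<A$ for all $t$ after some $T$.

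Let $w$ be a unit vector with $Jw=-\lambda^2w$. Let $\rho$ be smooth and nondecreasing, zero on $[0,T]$, and eventually equal to $3A/2$. Put $y(t)=\rho(t)(1-\cos\lambda t)w$. Both $y$ and $\dot y$ vanish at every sampling instant, and
$$\omega_1:=\ddot y-Jy=\big(\lambda^2\rho+2\lambda\dot\rho\sin\lambda t+\ddot\rho(1-\cos\lambda t)\big)w.$$
Stretching the transition of $\rho$ over a long enough interval ensures $\|\dot\omega_1\|\le\delta/2$ and $\|\omega_1\|\le7\lambda^2A/4$.

Keep (9) at zero until $T$, and afterwards drive it with
$$\pi=\varrho(\mathbf x+y+\zeta)-\varrho(\mathbf x)-J(y+\zeta).$$
While $\|\zeta\|\le A$, both arguments of $\varrho$ have norm at most $5A$. Hence $\|\pi\|\le2\eta$ and $\|\zeta\|\le C_J\eta<A$. These bounds therefore persist for all time.

Substitution shows that $\mathbf x'=\mathbf x+y+\zeta$ solves (1) with the same input $u$ and the disturbance $\omega_1+\omega_2$, which satisfies the stated bounds. At sampling instants the two states differ by $\operatorname{col}(\zeta,\dot\zeta)$, and admissible measurement errors cancel this difference. The algorithm thus receives the same data and does apply $u$. Since $\limsup\|y\|=3A$, we obtain $\limsup\|\mathbf x'\|\ge3A-A-A=A$. ∎

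**Remark 4.2.** If the disturbance is also restricted by $\|\omega\|\le W$, the worst-case error is still at least $W/(2\lambda^2)$, however small $\delta>0$ is. If $x\mapsto Jx$ itself belongs to $\mathcal R$, exact convergence is impossible even for $\delta=0$. Indeed, a constant $\rho$ gives two constant disturbances that produce identical samples.

**Theorem 4.4.** Under Assumptions 2.1–2.4, the problem is solvable if and only if $\mathcal T(\mathcal R)$ contains no aliased matrix. When it is solvable, the ultimate error can be made at most $C\delta$ for every $\delta\ge0$.

*Proof.* Theorems 4.1 and 4.2 give sufficiency, since the event $K(t)\to\infty$ depends only on the switching path. Theorem 4.3, with $A$ arbitrary, gives necessity. ∎

**Corollary 4.1.** Under Assumptions 2.1–2.4, the following hold.

(a) If $\mathcal J$ is compact and convex, the problem for $\mathcal R(\mathcal J)$ is solvable if and only if no member of $\mathcal J$ is aliased.

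(b) For all $g$-Lipschitz couplings, or only the bounded $C^1$ ones, it is solvable if and only if $h\sqrt g<2\pi$.

(c) If two gaps have an irrational ratio, it is solvable for every class, however long the gaps are.

*Proof.* (a) Suppose that members of $\mathcal R(\mathcal J)$ converge to $x\mapsto Jx$. Their mean Jacobians over a fixed cube lie in $\mathcal J$ and converge to $J$ by Lemma 2.3. Thus $\mathcal T\subseteq\mathcal J$, and the reverse inclusion is immediate.

(b) For both classes, $\mathcal T=\{J:\|J\|\le g\}$. For the bounded class, use $x\mapsto J\rho\tanh(x/\rho)$, with $\tanh$ applied componentwise and $\rho\to\infty$. This ball contains an aliased matrix exactly when $h>0$ and $(2\pi/h)^2\le g$.

(c) Here $h=0$, so no matrix is aliased. ∎

**Corollary 4.2.** Let $h\sqrt g<2\pi$, and suppose that a bound $W>0$ on $\sup_t\|\omega(t)\|$ is known. Then the number $R$ in Assumption 2.4 need not be known. With a modified start of Algorithm 2, Theorems 4.1 and 4.2 hold for $t\ge H$, with $R+W$ in place of $R$, rounds counted from $H$, and $C$ depending also on $\mu$ and $\ell$.

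*Proof.* See Appendix C. ∎

## V. Examples

All examples are analytic.

### A. Connectivity Control Game

The vehicle example of [1] uses the gradient bound $g=20$ in its first algorithm and a sampling period of $0.01$ s in its second. For the class with $g=20$, Corollary 4.1 allows every period below $2\pi/\sqrt{20}\approx1.405$ s, and no other. A period of $1.5$ s makes the problem unsolvable. Gaps alternating between $10$ s and $11$ s have span $1$ s and make it solvable.

Some freedom in the hold is necessary to reach this limit. Take a zero-order hold with period $h$, a constant disturbance and $\varrho(x)=-(\pi/h)^2x$. Then $v(t_{k+1})=-v(t_k)$ for every input, although $h\sqrt g=\pi$.

### B. An Obstruction That No Jacobian Shows

Let sampling be periodic, put $\Omega=2\pi/h$, and consider
$$\mathcal J_1=\{0,\,-2\Omega^2e_1e_1^{\rm T}\},\qquad\mathcal J_2=\{0,\,-2\Omega^2I\}.$$
No matrix in either set is aliased, while both convex hulls contain an aliased matrix.

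The class $\mathcal R(\mathcal J_1)$ contains piecewise linear springs whose slopes alternate between $0$ and $-2\Omega^2$ on arbitrarily short intervals of equal length. These are laminates in the sense of [16], and they converge to the resonant linear spring. The problem is therefore unsolvable, although no affine member and no Jacobian in the class is aliased.

In $\mathcal R(\mathcal J_2)$, the Jacobian is a scalar function times $I$. Each component of $\varrho$ then depends only on its own coordinate. Since $D\ge2$, the scalar is constant. Hence $\mathcal T=\mathcal J_2$, and the problem is solvable.

### C. Comparison with Sector-Bound Methods

An argument that uses only the Lipschitz inequality at each instant would also apply to time-varying couplings. No such argument can reach $2\pi$.

To see this, let $\tau=\operatorname{arccosh}2$. Let $k(t)$ take the values $1,-1,1$ on successive intervals of lengths $\tau,\pi,\tau$, repeated with period $h_0=\pi+2\tau\approx5.776$. On these intervals, the solution of $\ddot y=1+k(t)y$ from the zero state is
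$$\cosh t-1,\qquad1+\sqrt3\sin(t-\tau),\qquad\cosh(h_0-t)-1.$$
It returns to the zero state at $h_0$. A time-varying coupling with $g=1$ thus hides a constant disturbance at a period below $2\pi$. Lemma 3.1 exploits time invariance by making the averaged Jacobian nearly constant throughout a probe.

## VI. Conclusion

For scale-free Lipschitz classes, a free hold and a known bound on the initial data, sampled-data NE seeking for second-order players in strongly monotone games is solvable exactly when no linear limit of the class is aliased. For the coupling model of [1], the condition is $h\sqrt g<2\pi$. Under Assumption 2.1, the sojourn laws affect the convergence rate but not solvability. The corresponding limits under bounded actuator bandwidth remain open.

## Appendix A: Proof of Lemma 3.1

Divide $\mathbf x-a$, velocities and forces by $\sigma$, and put $\varphi(y)=\sigma^{-1}(\varrho(a+\sigma y)-\varrho(a))$. This reduces the statement to $\sigma=1$, with $\varphi$ being $g$-Lipschitz and $\varphi(0)=0$. Constants in $O(\cdot)$ depend only on $g$, $Q$, $s$ and the sampling pattern.

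*Step 1: The reset.* Consider a gap that starts with state norm at most $1/\varepsilon$. By (2), $y=\mathbf x-a-P-E$ has initial state $O(\varepsilon^4)$ and satisfies
$$\ddot y=b+\gamma+\varphi(y+P+E)+O(\varepsilon^4).$$
Since $\int\|P\|=O(\varepsilon^4)$, Lemma 2.1 shows that $(y,\dot y)$ is within $O(\varepsilon^4)$ of $(\xi,\dot\xi)$, where
$$\ddot\xi=b+\gamma+\varphi(\xi+E),\qquad\xi(0)=\dot\xi(0)=0.\tag{10}$$
Both $P$ and $E$ vanish near the end of the gap. The measurement there is thus $(\xi(h_j),\dot\xi(h_j))+O(\varepsilon^4)$.

If $E$ and $\gamma$ are $O(1)$, so are $\xi$ and $\dot\xi$. For small $\varepsilon$, the next gap then also starts with state norm at most $1/\varepsilon$. The following steps verify the bounds on $E$ and $\gamma$ frame by frame.

*Step 2: The bias.* Frame 1 gives $Y_{11}=O(\varepsilon)$, so $E=O(1)$ in frames 2 and 3. Let $\xi_1,\xi_2,\xi_3$ solve (10) in the first gaps of these three frames. They coincide until $h_1-\varepsilon^2$ and have bounded velocities. On $I_0$, it follows that
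$$\xi_k-\psi Y_{11}=(1-\psi)Y_{11}+O(\varepsilon^2).$$
The norm of this expression has integral $O(\varepsilon^4)$ over $I_0$. Let $\bar\varphi(y)$ be the mean of $\varphi(y+Sp)$ over $p\in Q$. Then Lemma 2.2 gives
$$\begin{aligned}V_{31}-V_{21}&=\int_{I_0}\big[\varphi(\xi_3-\psi Y_{11}+Sd_0)-\varphi(\xi_2-\psi Y_{11})\big]dt+O(\varepsilon^4)\\&=\int_{I_0}\varphi(Sd_0)\,dt+O(\varepsilon^4)=\varepsilon^2\bar\varphi(0)+O(\varepsilon^4).\end{aligned}$$
Therefore
$$\Delta=\bar\varphi(0)+O(\varepsilon^2).\tag{11}$$

In particular $\Delta=O(1)$, and hence $Y_{4j}=O(1)$. Thus $E$ and $\gamma$ are $O(1)$ in all five frames, which proves the bound at the ends of gaps. Adding back $P$, $E$ and their derivatives gives the bound $C_\varepsilon$ between samples. So far, only $\|S\|\le1$ has been required of $S$.

*Step 3: Linearization.* In frames 4 and 5, write $\gamma=-\Delta+\gamma_1$, and suppose that $\gamma_1=O(\varepsilon)$. Let $z$ solve $\ddot z=Jz+b+\gamma_1$ from the zero state, so that $z,\dot z=O(\varepsilon)$. It satisfies (10) up to the defect
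$$\big[\Delta-\bar\varphi(0)\big]+\big[\bar\varphi(0)+Jz-\bar\varphi(z)\big]+\big[\bar\varphi(z)-\varphi(z+Sd_j)\big].$$
The first two brackets are $O(\varepsilon^2)$ by (11) and Lemma 2.3.

To integrate the third over $[0,t]$, split this interval into $O(\varepsilon^{-2})$ pieces of length at most $\varepsilon^2$. On each piece, freezing $z$ costs $O(\varepsilon^4)$, and Lemma 2.2 bounds the frozen integral by $O(\varepsilon^4)$. The integral of the whole defect is therefore $O(\varepsilon^2)$, uniformly in $t$. Lemma 2.1 gives $\xi(h_j)=z(h_j)+O(\varepsilon^2)$.

*Step 4: Inversion.* In frame 4, $\gamma_1=0$, so
$$Y_{4j}=p_j(J)b+O(\varepsilon^2)=O(\varepsilon).$$
Step 3 then applies to frame 5 with $\gamma_1=s_jY_{4j}$, and gives
$$Y_{5j}=p_j(J)b+q_{j,s_j}(J)Y_{4j}+O(\varepsilon^2).$$
Subtracting and summing over $j$ proves (3). ∎

## Appendix B: Proof of Theorem 4.2

Put $\bar h=\max_jh_j$. Call a string of consecutive sojourns a *sweep* if it includes a sojourn longer than $\bar h$ in every mode that contributes to the union in Assumption 2.1. During a sweep, every edge of the union graph is available at some sampling instant. Thus $N-1$ successive sweeps relay information between all pairs. A further $\lceil T_c/\bar h\rceil$ sweeps contain a cycle boundary, so the combined string increases $K$.

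By irreducibility, there are $n_0$ and $p_0>0$ such that, from any mode, the next $n_0$ sojourns contain such a string with probability at least $p_0$. Divide the sojourns $\tau_1,\tau_2,\dots$ into blocks of $n_0$, and call a block successful if it contains such a string. Let $U_k$ be the end time of block $k$, and let $Z_k$ count the successes among the first $k$ blocks, with $U_0=Z_0=0$.

Each block succeeds with conditional probability at least $p_0$. Hence $Z_k\to\infty$, $U_k\to\infty$ and $K(t)\to\infty$ almost surely. The two limits follow from (7) and dominated convergence. For the rates, observe that
$$\theta^{2K(t)}\le\sum_{k\ge0}\theta^{2Z_k}\mathbf 1\{U_{k+1}>t\}.\tag{12}$$
Each block contributes to $\theta^{2Z_k}$ a factor with conditional mean at most $\beta=1-p_0(1-\theta^2)<1$.

(a) If $U_{k+1}>t$, one of the first $(k+1)n_0$ sojourns exceeds $t/((k+1)n_0)$. Take a union bound, omit the factor of the block containing that sojourn, and condition successively. This gives
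$$\mathbb E\,\theta^{2K(t)}\le\sum_{k\ge0}(k+1)n_0\,\beta^{k-1}\bar F\Big(\frac{t}{(k+1)n_0}\Big)=O(t^{-\alpha}).$$

(b) Since $t\mapsto t^\alpha$ is subadditive,
$$\mathbf 1\{U_{k+1}>t\}\le\exp\Big(-c't^\alpha+c'\sum_{i\le(k+1)n_0}\tau_i^\alpha\Big).$$
Multiply the factor of each block by its terms $e^{c'\tau_i^\alpha}$. For small $c'$, dominated convergence bounds the conditional mean of the product by $(1+\beta)/2$, for every starting mode. Block $k+1$ contributes a bounded conditional mean. Summing the geometric series in (12) gives $O(e^{-c't^\alpha})$. ∎

## Appendix C: Proof of Corollary 4.2

Apply $u=0$ during the first frame. We claim that, uniformly over $g$-Lipschitz couplings,
$$\|\omega(0)+\varrho(\mathbf x(0))\|\le C\Big(\delta+\sum_{j=0}^m\big(\|\mathbf x(t_j)-\mathbf x(0)\|+\|v(t_j)\|\big)\Big).\tag{13}$$
Otherwise, translate and rescale a sequence of counterexamples so that the left side equals 1 and the bracket tends to zero. The Arzelà–Ascoli theorem and Lemma 2.1 give a limit equation $\ddot y=b+\varphi(y)$, where $\|b\|=1$ and $\varphi$ is $g$-Lipschitz with $\varphi(0)=0$. Its solution has $y=\dot y=0$ at $t_0,\dots,t_m$. By uniqueness, every $h_j$ is a period of $y$.

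If $h=0$, the periods are dense and $y$ is constant. If $h>0$, then $h$ is a period, and we use the Wirtinger argument for Yorke's period bound [17], [18]. Let $\bar y$ be the mean of $y$. Since $\ddot y$ equals $\varphi(y)$ minus its mean, two applications of Wirtinger's inequality give
$$\int_0^h\|\ddot y\|^2\le\int_0^h\|\varphi(y)-\varphi(\bar y)\|^2\le g^2\Big(\frac{h}{2\pi}\Big)^4\int_0^h\|\ddot y\|^2 .$$
Again $\ddot y=0$. Both cases contradict $\ddot y(0)=b$, which proves (13).

Start Algorithm 2 at time $H$, and add each player's samples at $t_0,\dots,t_m$ to its stage-0 record. Let $z_j$ denote the stacked samples. On leaving stage 0, every player computes the same number
$$\hat R=C_0\Big(W+\delta+\|F(0)\|+\sum_j\|z_j\|\Big).$$
For a large fixed $C_0$, inequality (13) and $\|x^*\|\le\|F(0)\|/\mu$ show that $\hat R$ bounds $\|x^*\|$, the state at time $H$, and $\sup_t\|\omega(t)+\varrho(0)\|$. Gronwall's inequality gives $\hat R\le C(R+W+\delta)$.

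Make three further changes to Algorithm 2:

- Set $a^0=a^1=a^2=0$, and use the gradient step (6) for $k\ge2$.
- Use $4\hat R$ in place of $R$ in $\sigma^{(k)}$, except that a player in stage 0 uses $\sigma_i=0$.
- Update $c_i$ only after cycles spent in stage 2 or higher.

Then $\|a^k-x^*\|\le4\hat R\theta^k$ for all $k$, and (8) gives $\hat R\le\varepsilon\sigma^{(k)}/8$ for $k\le2$. In particular, (5) holds at time $H$ with $\sigma=\sigma^{(0)}$. The state bounds of Lemma 3.1 allow $\sigma_i=0$, so the state inequality in (5) propagates as before. For the force inequality, let $k$ be the minimum stage of a cycle.

If $k=0$, the next cycle has $c=0$ and $a=0$, so $\|b'\|\le\hat R\le\varepsilon\sigma'$.

If $k=1$, Theorem 3.1 applies and the next anchor is zero. Players in stage 1 keep $c_i=0$, and those in stage 2 update. Hence
$$\|b'\|\le\hat R+\|b-\hat b\|+T_c\delta\le\tfrac38\varepsilon\sigma\le\varepsilon\sigma'.$$

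If $k\ge2$, the proof of Theorem 4.1 applies unchanged. This gives (7) with $4\hat R$ in place of $R$. Appendix B applies once $\lceil H/\bar h\rceil$ sweeps are added at the start of each string. ∎
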